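# Beyond Trace Bounds: On Infill Asymptotic Normality for Confluent Hypergeometric Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Confluent Hypergeometric (CH) covariance class of Ma and Bhadra combines Matérn smoothness with polynomial tails. Their main theorem states that the maximum likelihood estimator of the microergodic parameter is strongly consistent and asymptotically normal under infill asymptotics. The usual proof of such a theorem obtains consistency from equivalence of Gaussian measures, and normality from a separate quantitative comparison of the true and fitted covariance matrices. We show that this comparison can be deleted. Under the fitted model the estimator is a scaled chi-square variable, and its central limit theorem survives every absolutely continuous change of measure. The result is a short, self-contained proof of the whole theorem. It allows arbitrary designs and every tail decay parameter $\alpha>0$, including the range $\alpha\le d/2$ that Ma and Bhadra left open.

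## 1 Introduction

Spatial prediction with a Gaussian process requires a covariance function, whose parameters are usually fitted to a single realization by maximum likelihood. Let $\{Z(\mathbf s):\mathbf s\in\mathcal D\}$ be a zero-mean Gaussian process on a bounded set $\mathcal D\subset\mathbb R^d$, with $d\in\{1,2,3\}$. Under infill asymptotics, the number $n$ of observations grows while $\mathcal D$ stays fixed. The standard model for the covariance at distance $h$ is the Matérn function, which has the integral form

$$
\mathcal M(h;\nu,\phi,\sigma^2)=\frac{\sigma^2}{(2\phi^2)^\nu\,\Gamma(\nu)}\int_0^\infty x^{\nu-1}e^{-x/(2\phi^2)}e^{-\nu h^2/x}\,dx. \tag{1}
$$

Ma and Bhadra (2023) averaged (1) over an inverse gamma law for $\phi^2$ and obtained the CH class

$$
C(h;\nu,\alpha,\beta,\sigma^2)=\frac{\sigma^2\beta^{2\alpha}\Gamma(\nu+\alpha)}{\Gamma(\nu)\Gamma(\alpha)}\int_0^\infty x^{\nu-1}(x+\beta^2)^{-(\nu+\alpha)}e^{-\nu h^2/x}\,dx. \tag{2}
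$$

All parameters are positive, and the smoothness $\nu$ is taken as known. None of $\alpha,\beta,\sigma^2$ can be estimated consistently. The estimable, or *microergodic*, combination is

$$
c=\sigma^2\beta^{-2\nu}\,\Gamma(\nu+\alpha)/\Gamma(\alpha). \tag{3}
$$

Theorem 5 of Ma and Bhadra, which all four of their lemmas serve to prove, concerns the maximum likelihood estimator (MLE) of $c$. For tail decay parameters above $d/2$, it gives strong consistency and asymptotic normality when $\alpha$, $\beta$ or both are estimated.

The difficulty is that the fitted correlation function need not approach the true one. For consistency this is harmless, because almost sure statements pass between equivalent measures (Zhang, 2004). Limit laws do not pass in general. Normality has therefore been proved by a second argument, showing that the quadratic forms built from the true and fitted covariance matrices differ by $o_P(\sqrt n)$.

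For the Matérn class this was done by Du et al. (2009) when $d=1$ and by Wang and Loh (2011) when $d\le3$. Kaufman and Shaby (2013) then handled an estimated range by monotonicity. Lemma 2 of Ma and Bhadra adapts the Wang–Loh trace bound, using two convolution-power kernels, a mollifier and a splitting of double Fourier integrals. A shorter route was taken by Bevilacqua et al. (2025) for a compactly supported family. They compare the two models through a pointwise bound on a spectral projection, and again use equivalence for strong consistency. Castruccio (2026) recovers the Matérn results within a general efficiency theory. Simas and Wallin (2026) show that limit laws on regular grids persist under misspecification, given spectral conditions that imply equivalence.

This paper shows that no second argument is needed, because **equivalence already implies asymptotic normality**. Under the fitted model, the quadratic form is a sum of $n$ independent squared normal variables. The density of the true measure depends, up to a small error, on a fixed number $m$ of values of the process. In a suitable basis these values affect only $m$ of the squares, which are negligible on the scale $\sqrt n$.

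This is the mixing property of the central limit theorem, and the idea is due to Rényi (1958); see also Aldous and Eagleson (1978). A related phenomenon appears in Bachoc et al. (2019), who show that the known Matérn limit law persists after conditioning on inequality constraints. The contribution here is to use mixing in place of the matrix comparison. We also read the required monotonicity and spectral bounds directly from the integrand of (2). The remaining ingredient is the classical spectral criterion for equivalence, on which the proofs of Ma and Bhadra and of Bevilacqua et al. also rely. We prove the case that is needed, so no result from the infill literature is assumed.

Section 2 writes (1) and (2) in a common form. Section 3 states the results on equivalence and estimation, and Section 4 discusses their scope. The Supplementary Material at the end contains all the proofs.

## 2 The CH Class as a Mixture of Gaussian Covariances

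Call a measurable function $w$ on $(0,\infty)$ a *weight* if $\int_0^\infty x^{\nu-1}w(x)\,dx<\infty$ and, for some $a>0$,

$$
e^{-ax}\le w(x)\le 1\qquad\text{for all }x>0. \tag{4}
$$

Define

$$
K_w(h)=\frac1{\Gamma(\nu)}\int_0^\infty x^{\nu-1}w(x)\,e^{-\nu h^2/x}\,dx .
$$

The Matérn covariance (1) is $cK_w$ with $c=\sigma^2(2\phi^2)^{-\nu}$ and $w(x)=e^{-x/(2\phi^2)}$. The CH covariance (2) is $cK_{w_{\boldsymbol\theta}}$, with $c$ given by (3) and

$$
w_{\boldsymbol\theta}(x)=(1+x/\beta^2)^{-(\nu+\alpha)},\qquad \boldsymbol\theta=(\alpha,\beta). \tag{5}
$$

This is a weight for all $\alpha,\beta>0$. Integrability follows from $\alpha>0$, and the inequality $1+y\le e^y$ gives (4) with $a=(\nu+\alpha)/\beta^2$.

Put $\kappa=\nu+d/2$. For distinct locations $\mathbf s_1,\dots,\mathbf s_n$, let $\mathbf K_n(w)$ be the matrix with entries $K_w(|\mathbf s_i-\mathbf s_j|)$. The symbol $\preceq$ denotes the positive semidefinite order.

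**Proposition 1 (Spectral bounds and monotonicity).** *Let $w$ be a weight satisfying (4).*

*(a) $K_w$ is a covariance function on $\mathbb R^d$. It has an integrable spectral density $f_w$, and*

$$
A\,(4\nu a+|\boldsymbol\omega|^2)^{-\kappa}\le f_w(\boldsymbol\omega)\le A\,|\boldsymbol\omega|^{-2\kappa}, \tag{6}
$$

*where $A>0$ depends only on $\nu$ and $d$.*

*(b) $\mathbf K_n(w)$ is positive definite. If $w'\ge w$ is another weight, then $\mathbf K_n(w')^{-1}\preceq\mathbf K_n(w)^{-1}$.*

*Remark 1.* The origin and tail behavior of the CH class (Ma and Bhadra, 2023, Theorem 2) also follow at once. By (6), $\int|\boldsymbol\omega|^{2k}f_w<\infty$ exactly when $k<\nu$, so every weight gives the Matérn degree of mean-square differentiability. For the tail, substitute $x=\nu h^2/t$ in $K_{w_{\boldsymbol\theta}}$ and note that $x^{\nu+\alpha}w_{\boldsymbol\theta}(x)$ increases to $\beta^{2(\nu+\alpha)}$. Monotone convergence gives $(\nu h^2)^\alpha C(h)\to\sigma^2\beta^{2\alpha}\Gamma(\nu+\alpha)/\Gamma(\nu)$ as $h\to\infty$.

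## 3 Theoretical Properties under Infill Asymptotics

All measures are defined on the $\sigma$-algebra generated by $\{Z(\mathbf s):\mathbf s\in\mathcal D\}$. We write $\mathcal P_{c,w}$ for the zero-mean Gaussian measure with covariance $cK_w$, where $c>0$.

### 3.1 Equivalence Results

**Theorem 1.** *Let $\mathcal D\subset\mathbb R^d$ be bounded, with $d\le3$, and let $w_1,w_2$ be weights. If $c_1=c_2$, then $\mathcal P_{c_1,w_1}$ and $\mathcal P_{c_2,w_2}$ are equivalent. If $c_1\ne c_2$ and $\mathcal D$ is infinite, they are mutually singular.*

Two CH weights give Theorem 3 of Ma and Bhadra, and a CH weight paired with a Matérn weight gives their Theorem 4. The condition $\alpha>d/2$ is not needed in either case. It makes the spectral density bounded near the origin, whereas the proof uses only integrability there.

### 3.2 Asymptotic Normality

For each $n$, let $\mathbf Z_n$ be the vector of values of $Z$ at $n$ distinct nonrandom locations in $\mathcal D$. These designs need not be nested or become dense. The next proposition takes the place of the trace bound.

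**Proposition 2 (Change of measure).** *Let $\mathcal P_1$ be a zero-mean Gaussian measure under which each $\mathbf Z_n$ has a nonsingular covariance matrix $\boldsymbol\Sigma_n$. Put $Q_n=\mathbf Z_n^\top\boldsymbol\Sigma_n^{-1}\mathbf Z_n$. Then, under every probability measure $\mathcal P_0\ll\mathcal P_1$,*

$$
Q_n/n\xrightarrow{a.s.}1\qquad\text{and}\qquad (Q_n-n)/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0,2).
$$

Under the CH model, $\mathbf Z_n$ has covariance matrix $c\,\mathbf K_n(w_{\boldsymbol\theta})=\sigma^2\mathbf R_n(\boldsymbol\theta)$, where $\mathbf R_n(\boldsymbol\theta)$ is the correlation matrix. For fixed $\boldsymbol\theta$, the likelihood is maximized in $c$ at

$$
\hat c_n(\boldsymbol\theta)=\frac1n\,\mathbf Z_n^\top\mathbf K_n(w_{\boldsymbol\theta})^{-1}\mathbf Z_n
=\frac{\Gamma(\nu+\alpha)}{n\beta^{2\nu}\Gamma(\alpha)}\,\mathbf Z_n^\top\mathbf R_n(\boldsymbol\theta)^{-1}\mathbf Z_n. \tag{7}
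$$

Hence, if $(\hat\sigma_n^2,\hat{\boldsymbol\theta}_n)$ maximizes the likelihood over $(0,\infty)\times\Theta$, the MLE of $c$ is $\hat c_n(\hat{\boldsymbol\theta}_n)$.

**Theorem 2 (Consistency and asymptotic normality).** *Let $\mathcal D\subset\mathbb R^d$ be bounded, with $d\le3$. Let $\mathcal P_0$ be the zero-mean Gaussian measure with covariance $C(h;\nu,\alpha_0,\beta_0,\sigma_0^2)$, where $\alpha_0,\beta_0,\sigma_0^2>0$, and let $c_0$ be its microergodic parameter (3). Let*

$$
\Theta=[\alpha_L,\alpha_U]\times[\beta_L,\beta_U],\qquad 0<\alpha_L\le\alpha_U<\infty,\quad 0<\beta_L\le\beta_U<\infty .
$$

*Let $\hat{\boldsymbol\theta}_n$ be the MLE over $\Theta$, or any other estimator with values in $\Theta$. Then, under $\mathcal P_0$,*

$$
\hat c_n(\hat{\boldsymbol\theta}_n)\xrightarrow{a.s.}c_0
\qquad\text{and}\qquad
\sqrt n\,\{\hat c_n(\hat{\boldsymbol\theta}_n)-c_0\}\xrightarrow{\mathcal L}\mathcal N(0,2c_0^2).
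$$

This contains all three parts of Theorem 5 of Ma and Bhadra. Their part (a), with $\alpha$ fixed, is the case $\alpha_L=\alpha_U$. Their part (b), with $\beta$ fixed, is the case $\beta_L=\beta_U$. Their part (c) is the case of a nondegenerate rectangle. Here $(\alpha_0,\beta_0)$ need not belong to $\Theta$, and neither $\alpha_0$ nor $\alpha_L$ need exceed $d/2$.

*Remark 2.* The proof applies without change when $\mathcal P_0=\mathcal P_{c_0,w}$ for any weight $w$. In particular, if the CH model is fitted to data with the Matérn covariance (1), both conclusions hold with $c_0=\sigma^2(2\phi^2)^{-\nu}$.

## 4 Concluding Remarks

The proof uses two features of the weight (5): it lies between an exponential and 1, and it is monotone in each parameter. The first gives equivalence, and hence the limit law at each fixed $\boldsymbol\theta$. The second extends the limit law to an estimated $\boldsymbol\theta$. The restriction $d\le3$ enters once, through the integrability of $|\boldsymbol\omega|^{-4}$ at infinity.

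Proposition 2 assumes neither stationarity nor any geometry of $\mathcal D$. An equivalence theorem for any other covariance family therefore yields asymptotic normality of the scale estimator at fixed correlation parameters. The argument gives no rate of convergence, and quantitative comparisons of covariance matrices remain useful for that purpose. The simulations of Ma and Bhadra indicate that convergence can be slow when $\alpha$ is small.

---

# Supplementary Material

Section S.1 proves the case of the classical equivalence criterion that we use. A reader who accepts that criterion needs only the statement of Lemma 1. Section S.2 proves the results of the main text.

## S.1 Ancillary Results

The following lemma is a special case of the criterion in Yadrenko (1983, p. 156) and Stein (1999, p. 120). The ingredients of its proof are known. The use of the symmetrized divergence goes back to Hájek (1958), and bounds of the type (S.1) appear in Safikhani and Xiao (2018) and Bevilacqua et al. (2025).

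**Lemma 1.** *Let $f(\boldsymbol\omega)$ be a positive multiple of $(b+|\boldsymbol\omega|^2)^{-\kappa}$, with $b>0$. Let $\tilde f=(1+g)f$ be an integrable spectral density with $g\ge0$ and $\int_{|\boldsymbol\omega|>1}g^2<\infty$. Then the zero-mean Gaussian measures $\mathcal P$ and $\tilde{\mathcal P}$ with spectral densities $f$ and $\tilde f$ are equivalent on every bounded set $\mathcal D$.*

*Proof.* The function $\Psi(x)=x^2/(1+x)$ is convex on $[0,\infty)$ and is at most $\min(x,x^2)$. Since $g\le\tilde f/f$ is integrable on the unit ball, $\int\Psi(g)<\infty$.

Fix distinct points $\mathbf s_1,\dots,\mathbf s_n\in\mathcal D$ and diagonalize the two covariance matrices simultaneously. This gives $n$ variables $\sum_j u_{kj}Z(\mathbf s_j)$ that are independent $\mathcal N(0,1)$ under $\mathcal P$ and independent $\mathcal N(0,1+\mu_k)$ under $\tilde{\mathcal P}$. Thus the functions $p_k(\boldsymbol\omega)=\sum_j u_{kj}e^{i\boldsymbol\omega^\top\mathbf s_j}$ are orthonormal in $L^2(f)$, and $\mu_k=\int g\,|p_k|^2f$.

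Choose a Schwartz function $\psi$ with $\int\psi(\mathbf v)e^{i\mathbf v^\top\mathbf s}\,d\mathbf v=1$ for all $\mathbf s\in\mathcal D$, by Fourier inversion of a smooth bump equal to 1 on $\mathcal D$. Then $p_k(\boldsymbol\omega)=\int p_k(\mathbf v)\psi(\mathbf v-\boldsymbol\omega)\,d\mathbf v$, which is the $L^2(f)$ inner product of $p_k$ with $\overline{\psi(\cdot-\boldsymbol\omega)}/f$. Bessel's inequality gives

$$
f(\boldsymbol\omega)\sum_k|p_k(\boldsymbol\omega)|^2
\le\int|\psi(\mathbf v)|^2\frac{f(\boldsymbol\omega)}{f(\boldsymbol\omega+\mathbf v)}\,d\mathbf v
\le\int|\psi(\mathbf v)|^2\,(2+2|\mathbf v|^2/b)^\kappa\,d\mathbf v=:B<\infty. \tag{S.1}
$$

The two Kullback–Leibler divergences between the $n$-dimensional laws add up to $\frac12\sum_k\Psi(\mu_k)$. Jensen's inequality for the probability densities $|p_k|^2f$, followed by (S.1), gives

$$
\frac12\sum_k\Psi(\mu_k)\le\frac12\int\Psi(g)\,f\sum_k|p_k|^2\le\frac B2\int\Psi(g)=:J .
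$$

The constant $J$ does not depend on $n$ or on the points.

Let $F$ be an event determined by finitely many values of $Z$. Restricting to the partition $\{F,F^c\}$ cannot increase divergence, so

$$
\tilde{\mathcal P}(F)\log\{1/\mathcal P(F)\}\le J+\log2 .
$$

Every event can be approximated in the measure $\mathcal P+\tilde{\mathcal P}$ by such events. Hence no event has $\mathcal P$-probability zero and positive $\tilde{\mathcal P}$-probability. The same argument applies with the two measures exchanged. ∎

## S.2 Technical Proofs

### S.2.1 Proof of Proposition 1

(a) The function $\mathbf h\mapsto e^{-\nu|\mathbf h|^2/x}$ is the characteristic function of $\mathcal N(\mathbf 0,(2\nu/x)\mathbf I_d)$. Mixing the corresponding normal densities, define

$$
f_w(\boldsymbol\omega)=\frac{(4\pi\nu)^{-d/2}}{\Gamma(\nu)}\int_0^\infty x^{\kappa-1}w(x)\,e^{-x|\boldsymbol\omega|^2/(4\nu)}\,dx. \tag{S.2}
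$$

Tonelli's theorem gives $\int f_w=K_w(0)<\infty$, and Fubini's theorem gives $K_w(|\mathbf h|)=\int e^{i\boldsymbol\omega^\top\mathbf h}f_w(\boldsymbol\omega)\,d\boldsymbol\omega$. Inserting the two bounds (4) in (S.2) leaves two gamma integrals. They give (6) with $A=(4\nu)^\nu\Gamma(\kappa)/\{\pi^{d/2}\Gamma(\nu)\}$.

(b) For $\mathbf u\in\mathbb R^n$,

$$
\mathbf u^\top\mathbf K_n(w)\,\mathbf u=\int\Big|\sum_j u_je^{i\boldsymbol\omega^\top\mathbf s_j}\Big|^2f_w(\boldsymbol\omega)\,d\boldsymbol\omega .
$$

This is positive for $\mathbf u\ne\mathbf 0$, because $f_w>0$ and distinct exponentials are linearly independent. By (S.2), it increases with $w$. Matrix inversion reverses the order $\preceq$ on positive definite matrices. ∎

### S.2.2 Proof of Proposition 2

Write $E_i$ for expectation under $\mathcal P_i$. Under $\mathcal P_1$ we have $Q_n\sim\chi_n^2$, so $E_1(Q_n/n-1)^4=12(n+4)/n^3$. This is summable. Hence $Q_n/n\to1$ almost surely under $\mathcal P_1$, and therefore under $\mathcal P_0$.

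Let $L=d\mathcal P_0/d\mathcal P_1$ and fix $\epsilon>0$. Like any measurable function, $L$ depends on only countably many values of $Z$. By martingale convergence, there is a vector $\mathbf V$ of finitely many values of $Z$, say $m$, such that $L'=E_1(L\mid\mathbf V)$ satisfies $E_1|L-L'|<\epsilon$.

Let $n>m$. The entries of $\mathbf Z_n$ span an $n$-dimensional subspace of $L^2(\mathcal P_1)$, on which orthogonality to the entries of $\mathbf V$ imposes at most $m$ linear constraints. So this subspace has an orthonormal basis $\xi_{n1},\dots,\xi_{nn}$ whose last $n-m$ members are orthogonal to $\mathbf V$. Under $\mathcal P_1$, the $\xi_{nk}$ are independent standard normal variables, and the last $n-m$ are jointly independent of $\mathbf V$.

Write the basis as $\mathbf U^\top\mathbf Z_n$. Then $\mathbf U^\top\boldsymbol\Sigma_n\mathbf U=\mathbf I$, so $\mathbf U\mathbf U^\top=\boldsymbol\Sigma_n^{-1}$ and $Q_n=\sum_k\xi_{nk}^2$. Thus

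$$
\frac{Q_n-n}{\sqrt n}=\frac1{\sqrt n}\sum_{k\le m}(\xi_{nk}^2-1)+\frac1{\sqrt n}\sum_{k>m}(\xi_{nk}^2-1)=:S_n+T_n .
$$

Since $E_1|S_n|\le2m/\sqrt n$, the term $S_n$ tends to zero in probability under $\mathcal P_1$, and hence under $\mathcal P_0$. Under $\mathcal P_1$, the term $T_n$ is independent of $L'$, and $E_1L'=1$. For real $t$ it follows that

$$
\big|E_0e^{itT_n}-E_1e^{itT_n}\big|=\big|E_1\{(L-L')e^{itT_n}\}\big|<\epsilon .
$$

The classical central limit theorem gives $E_1e^{itT_n}\to e^{-t^2}$. Therefore

$$
\limsup_{n\to\infty}\big|E_0e^{it(Q_n-n)/\sqrt n}-e^{-t^2}\big|\le\epsilon .
$$

Since $\epsilon$ is arbitrary, the limit law is $\mathcal N(0,2)$. ∎

### S.2.3 Proof of Theorem 1

Suppose that $c_1=c_2=c$. Choose $a$ large enough that (4) holds for both weights, and let $f(\boldsymbol\omega)=cA(4\nu a+|\boldsymbol\omega|^2)^{-\kappa}$. By (6), for $i=1,2$,

$$
0\le\frac{cf_{w_i}(\boldsymbol\omega)}{f(\boldsymbol\omega)}-1\le\Big(1+\frac{4\nu a}{|\boldsymbol\omega|^2}\Big)^\kappa-1 .
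$$

On $|\boldsymbol\omega|>1$ the right side is $O(|\boldsymbol\omega|^{-2})$, which is square integrable there because $d\le3$. By Lemma 1, both measures are equivalent to the Gaussian measure with spectral density $f$, and hence to each other.

Now suppose that $c_1\ne c_2$ and $\mathcal D$ is infinite, and choose any sequence of designs. By the first part, $\mathcal P_{c_i,w_i}\ll\mathcal P_{c_i,w_1}$. Proposition 2 then shows that the statistic $\mathbf Z_n^\top\mathbf K_n(w_1)^{-1}\mathbf Z_n/n$ converges almost surely to $c_i$ under $\mathcal P_{c_i,w_i}$. The two limits differ, so the measures are singular. ∎

### S.2.4 Proof of Theorem 2

Fix $\boldsymbol\theta\in\Theta$ and let $\mathcal P_1=\mathcal P_{c_0,w_{\boldsymbol\theta}}$. Theorem 1 gives $\mathcal P_0\ll\mathcal P_1$. By (7), the quadratic form in Proposition 2 is $Q_n=n\,\hat c_n(\boldsymbol\theta)/c_0$. Hence, under $\mathcal P_0$,

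$$
\hat c_n(\boldsymbol\theta)\xrightarrow{a.s.}c_0,\qquad
\sqrt n\,\{\hat c_n(\boldsymbol\theta)-c_0\}\xrightarrow{\mathcal L}\mathcal N(0,2c_0^2). \tag{S.3}
$$

We finish with the sandwich argument of Kaufman and Shaby (2013). The weight (5) decreases in $\alpha$ and increases in $\beta$, so Proposition 1(b) gives

$$
\hat c_n(\alpha_L,\beta_U)\le\hat c_n(\hat{\boldsymbol\theta}_n)\le\hat c_n(\alpha_U,\beta_L).
$$

(Lemma 4 of Ma and Bhadra states the monotonicity in the opposite direction, a slip that does not affect their conclusion.) Both outer terms satisfy (S.3), so the middle term converges almost surely to $c_0$. The distribution function of $\sqrt n\{\hat c_n(\hat{\boldsymbol\theta}_n)-c_0\}$ lies between those of the two normalized outer terms. It therefore converges at every point to the distribution function of $\mathcal N(0,2c_0^2)$. ∎
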